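# Exact Line Searching for Piecewise-Linear Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine, up to an additive constant, how many function evaluations are needed to find the exact minimum of a univariate convex function with $k$ linear pieces. We assume exact function values and a known bound on the slopes. The best deterministic strategy needs $\frac52k+O(1)$ evaluations in the worst case, and the best randomized strategy needs $\frac94k+O(1)$ in expectation. One new method attains both bounds without knowing $k$. It sometimes evaluates a point that is already known not to be optimal, and such evaluations cannot be avoided. The best deterministic strategy that starts at the endpoints, and then evaluates only where an improvement is still possible, needs $3k+O(1)$ evaluations.

**Keywords:** convex optimization, line search, piecewise-linear function, randomization.

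## 1 Introduction

Line search methods are usually judged by how fast they shrink some measure of uncertainty. For the interval containing the optimum of a unimodal function, Fibonacci search is optimal [6]. Witzgall [10] showed that convexity does not improve this worst case. Den Boef and den Hertog [1] use convexity to discard points that cannot be optimal, and their triangle section method at least halves the objective gap in every two evaluations. Related methods are given by Orseau and Hutter [8] and, for piecewise smooth functions, by Mifflin and Strodiot [7].

The application in [1] is the value function of a linear program, which is piecewise linear. For such functions the search can end with the exact optimum, because three collinear points identify a line segment. Section 3.3 of [1] uses this fact, but gives no bound on the number of evaluations. This leaves two questions. How many evaluations does each linear piece cost? And is it right, for this purpose, to evaluate only points that may improve on the best one?

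We answer both questions for convex functions with at most $k$ pieces and a known bound on the slopes. Call a strategy *improving* if it starts at the two endpoints and afterwards evaluates only where convexity still allows a new lowest value. For $k\ge4$ we prove the following bounds on the optimal worst-case number of evaluations.

| Strategies | Lower bound | Upper bound |
|---|---|---|
| deterministic and improving | $3k-9$ | $3k+1$ |
| deterministic | $5\lfloor k/2\rfloor-5$ | $2k+\lceil k/2\rceil+3$ |
| randomized, expected number | $\frac94k-\frac{27}4$ | $\frac94k+\frac{17}4$ |

The last two rows come from one statement about distributions. Up to an additive constant, the optimal number of evaluations is $2k$ plus the number of heads in $\lfloor k/2\rfloor$ tosses of a fair coin.

Several ingredients are classical. With derivatives, evaluating at the intersection of two tangents finds a new piece each time, as in Kelley [4] and Eisner and Severance [3]. Two nearby function values can imitate a derivative; see for example [8]. This suggests that $2k$ evaluations suffice, but the minimum may hide between the two nearby points. Our results give the price of that possibility.

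The closest earlier count that we know is due to Cole and Yap [2], who showed that about $3n$ probes are necessary and sufficient to reconstruct a convex $n$-gon. Our bound $3k+1$ is in the same spirit. Maxima of linear functions also underlie Kerger's lower bound in high dimension [5]. To our knowledge, the constants for univariate minimization have not been determined before.

In Section 2 we fix the model and recall the bounds that follow from convexity. In Section 3 we treat improving strategies and then present the new method. In Section 4 we prove the lower bound for arbitrary strategies. Section 5 contains our conclusions.

## 2 Bounds using convexity

Let $\mathcal F_k$ be the set of functions on $[0,1]$ that are the maximum of at most $k$ affine functions with slopes in $[-1,1]$. Any other bounded interval and known slope bound reduce to this case by scaling. A *piece* of $f$ is a maximal interval on which $f$ is affine.

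A *strategy* chooses points one at a time, receives their exact function values, and finally returns a point. Its choices are Borel functions of the values received and, if it is randomized, of a random seed. The function $f$ does not depend on the seed. A strategy is *exact* on $\mathcal F_k$ if it returns a minimizer with probability one for every $f\in\mathcal F_k$. Our lower bounds allow the strategy to know $k$. Our methods do not use $k$.

We extend $f$ to $\mathbb R$ with slope $-1$ to the left of $0$ and slope $1$ to the right of $1$. The extension is convex and 1-Lipschitz, and it has the same minimizers. Once $f(0)$ and $f(1)$ are known, its values outside $[0,1]$ are free.

A *secant* is a line through two points of the graph. It lies on or above the graph between these points, and on or below it elsewhere. If three points of the graph are collinear, then $f$ is affine between the outer two.

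Let $f^{\mathrm l}(x)$ be the infimum of $g(x)$ over all convex functions $g$ on $[0,1]$ that agree with the evaluations made so far. An improving strategy first evaluates $0$ and $1$. After that it only evaluates points $x$ at which $f^{\mathrm l}(x)$ is strictly below the lowest value found. Such points lie in the interior of the *interval of uncertainty* of [1]. The triangle section method chooses its points in this way.

The bound on the slopes cannot be dropped. Let $f_u(0)=1$, let $f_u(x)=x$ on $[u,1]$, and let $f_u$ be affine on $[0,u]$. This convex function has two pieces and minimizer $u$. For any strategy with a fixed budget, the probability of evaluating or returning a point of $(0,u]$ tends to zero as $u\downarrow0$.

## 3 Function evaluation strategies

In Section 3.1 we show that improving strategies pay three evaluations per piece. In Section 3.2 we present a method that pays less. In Section 3.3 we check that it also reaches a prescribed accuracy quickly for general convex functions.

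### 3.1 Improving strategies

The following rule is mentioned in [1].

**Greedy strategy.** Evaluate $0$ and $1$, and add the free points $-1$ and $2$. Consider the lower bound on $f$ over $[0,1]$ given by the secants of the known points. Stop if its minimum equals the lowest value found. Otherwise evaluate $f$ where the lower bound is minimal, and repeat.

**Theorem 1.** *The greedy strategy is improving and exact, and it uses at most $3k+1$ evaluations on $\mathcal F_k$. For $k\ge4$, every deterministic improving strategy that is exact on $\mathcal F_k$ uses at least $3k-9$ evaluations for some $f\in\mathcal F_k$.*

**Proof.** The greedy strategy is improving by construction, and it stops only at a minimizer. Suppose that it evaluates a point $x$ in a piece that already contains three evaluated points. Two of these lie on the same side of $x$, and their secant takes the value $f(x)$ at $x$. So $f(x)$ equals the minimum of the lower bound, and the strategy stops. Hence at most $3k$ evaluations precede the last one.

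For the lower bound we describe an adversary. It answers $0$ at both endpoints and a slightly negative value at the third point. From then on there will be a unique lowest evaluated point $M$, with evaluated neighbours $L<M<U$. An improving strategy must choose its next point in one of the two *sides* $(L,M)$ and $(M,U)$.

The adversary will record disjoint collinear triples of points. An evaluated point in $(0,1)$ is *loose* if it belongs to no recorded triple. A side is *closed* if it lies within a recorded triple, in which case an improving strategy cannot choose it. A side is *open* if the slopes of the data, extended as in Section 2, increase strictly at both of its endpoints. The adversary maintains three properties.

1. All loose points belong to $\{L,M,U\}$.
2. If $M$ is loose, then both sides are open.
3. If $M$ is not loose, then one side is closed and the other is open.

They hold after the third evaluation. Suppose that the next point is $x\in(M,U)$; the other side is symmetric. This side is then open. We distinguish three possibilities.

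(a) *$U$ is not loose.* Answer slightly below the chord over $[M,U]$, and above $f(M)$. This is consistent because the side is open. The point $x$ becomes the new, loose, right neighbour of $M$, and the right side remains open.

(b) *$M$ and $U$ are both loose.* Answer on the chord and record the triple $M,x,U$. The right side becomes closed and the left side remains open.

(c) *$U$ is loose and $M$ is not.* Answer strictly between $f^{\mathrm l}(x)$ and $f(M)$, which is possible because the strategy is improving. Since $M$ and $U$ are interior points, both chords adjacent to $[M,U]$ exist, and the two new slopes lie strictly between their slopes. So $x$ is the new lowest point and both of its sides are open. The point $L$ was not loose, because its side was closed.

In each case the three properties persist and all slopes remain in $(-1,1)$.

Suppose that the strategy stops after $n\ge3$ evaluations, with $j$ recorded triples and $i\le3$ loose points. Then $n=2+3j+i$. Choose an open side, with a loose outer endpoint if there is one. For every $z$ in this side that is close enough to $M$, we can consistently add a value at $z$ slightly below $f(M)$.

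Now take the maximum of the following lines: the $j$ lines of the triples, the two chords ending at $z$, the first and the last chord, and, if $i=3$, one chord through the remaining loose point. This function agrees with all answers and has the unique minimizer $z$. It uses at most $4+(n-2)/3$ lines. If $n\le3k-10$ it belongs to $\mathcal F_k$, and we can choose $z$ different from the returned point. Two evaluations do not suffice either, since $f(0)=f(1)=0$ allows any $z\in(0,1)$ as the minimizer of a function with two pieces. □

### 3.2 The paired secant method

The new method keeps four points $a'<a<b<b'$ with known values, and an offset $\delta>0$. Let $\ell$ be the secant through $a'$ and $a$, and let $r$ be the secant through $b$ and $b'$. The slope of $\ell$ will be negative and that of $r$ positive. Since $\ell(a)=f(a)\ge r(a)$ and $r(b)=f(b)\ge\ell(b)$, the two lines meet at an abscissa $x\in[a,b]$.

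**Paired secant method.** Evaluate $0$ and $1$. Set $(a',a,b,b')=(-1,0,1,2)$ and choose any $\delta>0$. Then repeat whichever of the following steps applies.

*Intersection step, $a<x<b$.* Evaluate $x$ and put $h=f(x)-\ell(x)$. If $h=0$, return $x$. Otherwise replace $\delta$ by $\min\{\delta,h/8\}$, and evaluate one of the points $x-\delta$ and $x+\delta$. Denote this point and $x$, in increasing order, by $p<q$.

(i) If $f(p)<f(q)$, set $(b,b')=(p,q)$.

(ii) If $f(p)>f(q)$, set $(a',a)=(p,q)$.

(iii) If $f(p)=f(q)$, evaluate $m=(p+q)/2$. If $f(m)=f(p)$, return $m$. Otherwise put $d=(f(p)-f(m))/2$, evaluate $p+d$ and $q-d$, and set $(a',a,b,b')=(p,p+d,q-d,q)$.

*Repair step, $x=b$.* Evaluate
$$w=b'-\tfrac12\bigl(f(b')-f(b)\bigr).$$
If $f(w)=r(w)$, return $b$. Otherwise replace $(a,b)$ by $(b,w)$.

*Repair step, $x=a$.* Proceed symmetrically, with $w=a'+\frac12(f(a')-f(a))$.

The deterministic version always chooses $x+\delta$. The randomized version chooses the sign by a fair coin.

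An intersection step with $h>0$ is called a *round*, and $(p,q)$ is its *pair*. A round is *ordinary* in cases (i) and (ii). In case (iii) it is *flat* if the method stops and *tied* otherwise. A repair is *proper* if the method does not stop. By symmetry we state the arguments below only for case (i) and for repairs at $b$.

**Lemma 1.** *The method preserves the order of the four points and the signs of the two slopes, and any returned point is a minimizer. In every round we have $a<p<q<b$, and at $p$ and $q$ the function exceeds both $\ell$ and $r$ by at least $6\delta$.*

**Proof.** The functions $f-\ell$ and $f-r$ are 2-Lipschitz. They equal $h\ge8\delta$ at $x$, and they vanish at $a$ and $b$, respectively. This proves the statement about rounds, and it settles cases (i) and (ii).

In a tied round, convexity and the slope bound give $p+d<m<q-d$. They also show that $f(p+d)$ and $f(q-d)$ lie strictly between $f(m)$ and $f(p)$. In a repair they give
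$$b<w<b',\qquad f(b)<f(w)<f(b').\tag{1}$$
Moreover, $x=b$ means that $f(b)=\ell(b)$. So $f=\ell$ on $[a',b]$, and a proper repair does not change $\ell$.

If $h=0$, then $x$ is a local minimizer, because $f\ge\max\{\ell,r\}$ on $[a,b]$. In a flat round $f$ is constant on $[p,q]$. If a repair stops, then $f$ decreases on $[a',b]$ and increases on $[b,b']$. In each case the returned point is a minimizer. □

By (1), the repair point $w$ is known in advance not to be optimal. Its purpose is to obtain a new secant through $b'$ with a single evaluation. The next lemma shows that the same pair never needs this twice.

**Lemma 2.** *In a proper repair at $b$, the points $(b,b')$ are the pair $(p,q)$ of an earlier ordinary round, and all minimizers lie in $[p,q]$. No pair is repaired twice, and a proper repair is followed by an intersection step. At all times $(a,b)$ lies in $(0,1)$ and contains no point of an earlier pair.*

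**Proof.** When $x=b$, the function is strictly decreasing on $(-\infty,b]$. The current points $(b,b')$ were last changed in one of three ways.

- *At the start, or in a repair at $a$.* Then $f$ is affine on $[b,b']$, and a repair at $b$ stops the method.
- *In a tied round, or in a repair at $b$.* Then some point to the left of $b$ has a lower value, so $x=b$ is impossible.
- *In case (i) of a round.*

Only the third possibility allows a proper repair. In that case $f$ decreases up to $p$ and $f(q)>f(p)$, so all minimizers lie in $[p,q]$. After the repair we are in the second possibility. Hence the pair is not repaired again, and the next step does not have $x=b$. It does not have $x=a$ either, because $w$ was not collinear with $p$ and $q$.

The last statement follows by induction. A round replaces $(a,b)$ by a subinterval that avoids $p$ and $q$. A proper repair replaces it by a subinterval of $(p,q)$. This interval contains no point of an earlier pair, by induction, and the pairs chosen between that round and the repair lie to the left of $p$. □

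Give weight 2 to a tied round and weight 1 to every other round.

**Lemma 3.** *For $f\in\mathcal F_k$ the total weight of all rounds is at most $k$.*

**Proof.** To a round that sets $b'=q$ we assign the piece immediately to the left of $q$. Its slope is at least that of the new line $r$, and hence positive. To a round that sets $a'=p$ we assign the piece immediately to the right of $p$, which has negative slope. To a flat round we assign the horizontal piece. Each round receives as many pieces as its weight.

Suppose that a piece with positive slope is assigned twice, first at $q_1$ and later at $q_2$. The point $b'$ never increases, so at the start of the later round
$$q_2<b<b'\le q_1.$$
As $f$ is affine on $[q_2,q_1]$, this gives $f(q_2)=r(q_2)$, contradicting Lemma 1. Negative slopes are symmetric, and a flat round occurs at most once. □

Fix a minimizer $x^*$. Call a round *close* if $|x-x^*|\le\delta$, where $\delta$ is the offset used in that round. Whether a round is close is determined before its sign is chosen.

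**Lemma 4.** *For $f\in\mathcal F_k$ there are at most $\lceil k/2\rceil$ close rounds.*

**Proof.** We first show that the round following a close ordinary round is not close. Consider case (i). The new line $r$ passes through $(p,f(p))$, so $r(p)-\ell(p)\ge6\delta$ by Lemma 1. The slopes of $\ell$ and $r$ differ by at most 2. Therefore they meet at an abscissa $u\le p-3\delta$.

The next round, if there is one, takes place at some $\hat x\le u$. Indeed, either $\hat x=u$, or $u=a$ and one repair first moves the interval to the left of $a$. On the other hand, $x^*\ge x-\delta\ge p-\delta$. Thus $x^*-\hat x\ge2\delta$. Since the offset never increases, the next round is not close.

Now group each close ordinary round with its successor, if it has one, and let each tied round that is close form a group by itself. These groups are disjoint and have weight at least 2. They cover all close rounds except possibly the last round. By Lemma 3, the number of close rounds is at most $(k+1)/2$. □

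Let $S_n$ denote a binomial random variable with parameters $n$ and $\frac12$.

**Theorem 2.** *For $f\in\mathcal F_k$, the paired secant method returns a minimizer after at most $2k+\lceil k/2\rceil+3$ evaluations, whatever signs are chosen. For the randomized version, the number of evaluations is stochastically dominated by*
$$2k+4+S_{\lceil k/2\rceil}.$$

**Proof.** Lemmas 2 and 3 show that the method stops. Let $E$ be the number of tied rounds plus the number of proper repairs. The costs are as follows.

- The start costs two evaluations.
- An ordinary round costs twice its weight.
- A tied round costs twice its weight plus one.
- A proper repair costs one.
- The final step costs one, unless it is a flat round, which costs twice its weight plus one.

By Lemma 3 the total is at most $2k+3+E$.

Call a round *bad* if $x^*\in[p,q]$. A tied round is bad, because $f(m)<f(p)=f(q)$. By Lemma 2, the proper repairs belong to distinct bad ordinary rounds. So $E$ is at most the number of bad rounds. A bad round is close, and Lemma 4 gives the first claim.

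In a close round with $x\ne x^*$, exactly one of the two signs makes the round bad. By Lemma 2, the equality $x=x^*$ holds in at most one round. Hence $E$ is at most one plus the number of unfavourable outcomes in at most $\lceil k/2\rceil$ successive fair coin tosses. □

### 3.3 General convex functions

In practice $k$ may be very large, and one may wish to stop at a tolerance $\varepsilon$. Theorem 2 holds for every initial offset, so we are free to choose it for this purpose. We then need two evaluations for each halving of the tolerance, which is the rate proved in [1] for the triangle section method. The proof uses a product of two errors, an idea familiar from the analysis of sandwich algorithms [9].

**Theorem 3.** *Let $f$ be any convex 1-Lipschitz function on $[0,1]$, and start the method with $\delta=\varepsilon\le\frac12$. After at most $2\lceil\log_2(1/\varepsilon)\rceil$ evaluations, the data prove that the lowest value found is within $\varepsilon$ of the minimum.*

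**Proof.** As long as only ordinary rounds have occurred, each of $[a',a]$ and $[b,b']$ lies outside $(0,1)$ or has length at most $\varepsilon$. So $f\ge\min\{f(a),f(b)\}-\varepsilon$ outside $[a,b]$.

Put $u=f(b)-\ell(b)$ and $v=f(a)-r(a)$. At $x$, the chord over $[a,b]$ exceeds $\ell$ by
$$e=\frac{uv}{u+v}\le\tfrac12\sqrt{uv}.$$
Hence $f\ge\min\{f(a),f(b)\}-e$ on $[a,b]$. We are done once $e\le\varepsilon$. In particular, we are done before any repair, because a repair requires $e=0$. We are also done when a round has $f(p)=f(q)$, because then $[p,q]$ contains a minimizer.

Consider case (i), and write $h=\theta e$ with $0<\theta\le1$. The function $f-\ell$ is nondecreasing to the right of $a$, so the new value of $u$ is at most $h\le\theta u$. The new line $r$ passes through $(x,f(x))$, and its slope is at most that of the secant through $x$ and $b$. This secant lies $(1-\theta)e$ below the chord at $x$, and therefore $(1-\theta)v$ below it at $a$. So the new value of $v$ is at most $(1-\theta)v$.

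Thus each ordinary round multiplies $uv$ by at most $\theta(1-\theta)\le\frac14$. Initially $u+v=2$, so $uv\le1$. After $j$ ordinary rounds we have made $2j+2$ evaluations and $e\le2^{-j-1}$. □

## 4 A lower bound for all strategies

In this section we show that Theorem 2 is optimal up to an additive constant, also in distribution. We repeatedly cut off the lowest corner of a convex function by two new lines. The first point that a strategy evaluates in the cut lies on one of these lines, but the strategy cannot tell on which. With probability one half it therefore spends a third evaluation on that line.

Fix a strategy, and modify it as follows. After stopping, it evaluates the returned point and then continues forever. Whenever it would repeat a point, it uses the known value and spends the evaluation on a new point instead. For a function $g$ with a unique minimizer, let $T(g)$ be the index of the evaluation at that minimizer, or $\infty$ if there is none. If the original strategy returns the minimizer after at most $t$ evaluations, then $T(g)\le t+1$.

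We say that $g$ has *level* $j$ if $g\in\mathcal F_{2j+2}$ and there is a point $c$ with
$$|c-\tfrac12|\le\sum_{i=1}^j4^{-i},\qquad g(x)\ge g(c)+4^{-j}|x-c|\quad\text{for all }x\in[0,1].$$
Then $c\in(0,1)$ is the unique minimizer. The function $|x-\frac12|$ has level 0. All random functions below are independent of the seed.

**Lemma 5.** *Let $G$ be a random function of level $j-1$, let $n$ be a positive integer, and let $\eta>0$. There is a random function $G'$ of level $j$ such that, for all $t\le n$,*
$$\Pr[T(G')\le t]\le\tfrac12\Pr[T(G)\le t-4]+\tfrac12\Pr[T(G)\le t-5]+\eta.$$

**Proof.** Let $c$ be the minimizer of $G$, and write $T=T(G)$ and $\gamma=4^{-j}$. We use two constants $0<h\le\gamma$ and $0<\kappa<\gamma h$, to be chosen in this order.

Draw $\alpha$ and $\beta$ uniformly from $[\gamma,2\gamma]$, independently of each other and of everything else. Define
$$A(x)=G(c)+h-\alpha(x-c),\qquad B(x)=G(c)+h+\beta(x-c),$$
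and put $H=\max\{G,A,B\}$. By a further fair coin, let $G'$ be one of
$$\max\{G,A,B-\kappa\}\qquad\text{and}\qquad\max\{G,A-\kappa,B\}.$$

In the first case the two new lines meet at $c'=c+\kappa/(\alpha+\beta)$, and in the second at $c'=c-\kappa/(\alpha+\beta)$. We have $0<|c'-c|<h/2$. So at $c'$ the new lines exceed $G(c)+h/2>G(c')$. It follows that $G'$ has level $j$, with minimizer $c'$.

Since $G(x)\ge G(c)+4\gamma|x-c|$, the functions $G$, $H$ and $G'$ agree outside
$$Z=\{x:|x-c|\le h/(2\gamma)\}.$$
Let $\Omega$ be the event that none of the first $n$ evaluations on $G$ lies in $Z\setminus\{c\}$. Its probability tends to one as $h\downarrow0$. Fix $h$ such that $\Pr[\Omega]\ge1-\eta/2$.

On $\Omega$, the runs on $G$, $H$ and $G'$ choose the same points up to index $\min\{T,n\}$, and none of these points is $c'$. In particular, $T>n$ implies $T(G')>n$. From now on we work on $\Omega\cap\{T\le n\}$. At index $T$, both $H$ and $G'$ give the value $G(c)+h$.

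Let $y_1,\dots,y_4$ be the next four points chosen in the run on $H$. They differ from $c$ and do not depend on $\kappa$. Let $\mathcal L$ be the event, within $\Omega\cap\{T\le n\}$, that at least two of $y_1,y_2,y_3$ lie to the left of $c$. Let $\mathcal R$ be the corresponding event for the right.

We treat the case in which $B$ is lowered, and couple the run on $G'$ with the run on $H$. Let $y$ be the first of $y_1,y_2,y_3$ that lies to the right of $c$. To the left of $c$ the function $H$ does not depend on $\beta$. Hence neither the existence nor the position of $y$ depends on $\beta$. Put
$$\tilde\beta=\beta+\frac{\kappa}{y-c},$$
reduced modulo $\gamma$ to $[\gamma,2\gamma)$. If $y$ does not exist, or if we are outside $\Omega\cap\{T\le n\}$, put $\tilde\beta=\beta$.

Given $G$, the seed and $\alpha$, the variable $\tilde\beta$ is a cyclic shift of $\beta$, and so it is again uniform. We may therefore construct $G'$ with the slope $\tilde\beta$ without changing its joint distribution with $G$ and the seed. Write $\tilde B$ for the line $B$ with this slope.

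Choose $\kappa$ so small that, outside an event of probability $\eta/2$, no reduction modulo $\gamma$ takes place and
$$|c'-c|\le\frac{\kappa}{2\gamma}<\min_{i\le4}|y_i-c|.\tag{2}$$
This is possible because, almost surely, both conditions hold for all sufficiently small $\kappa$. Outside the exceptional event we have $\tilde B(y)-\kappa=B(y)$. So $G'$ agrees with $H$ at $y$ and at all points to the left of $c$. By (2), none of the $y_i$ equals $c'$. We distinguish three possibilities.

1. *At most one of $y_1,y_2,y_3$ lies to the right of $c$.* The two runs receive the same answers at these three points. So the run on $G'$ chooses $y_1,\dots,y_4$, and $T(G')\ge T+5$.

2. *The event $\mathcal R$ occurs, and exactly one of $y_1,y_2$ lies to the right of $c$.* The answers at $y_1$ and $y_2$ agree. So the run on $G'$ chooses $y_1,y_2,y_3$, and $T(G')\ge T+4$.

3. *Both $y_1$ and $y_2$ lie to the right of $c$.* The run on $G'$ chooses these two points. By (2) they lie to the right of $c'$, where $G'=\max\{G,\tilde B-\kappa\}$. The next point is thus the one that the strategy would choose if both evaluations after index $T$ were answered by $\max\{G,\tilde B-\kappa\}$. That point is a function of $G$, the seed and $\tilde\beta$ alone. Given these, $\alpha$ is uniform, and $c'=c+\kappa/(\alpha+\tilde\beta)$ is injective in $\alpha$. So the point equals $c'$ with probability zero, and $T(G')\ge T+4$ almost surely.

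Consequently, for $t\le n$,
$$\Pr[T(G')\le t\mid B\text{ is lowered}]\le\Pr[\mathcal L,\,T\le t-5]+\Pr[\mathcal R,\,T\le t-4]+\eta.$$
If $A$ is lowered, the same bound holds with $\mathcal L$ and $\mathcal R$ interchanged, after decreasing $\kappa$ if necessary. The events $\mathcal L$ and $\mathcal R$ are disjoint, and they are defined by the same run on $H$ in both cases. Averaging the two bounds proves the lemma. □

**Theorem 4.** *Let $k\ge4$ and $s=\lfloor k/2\rfloor-1$. For every strategy and every $\eta>0$ there is a probability distribution on $\mathcal F_k$ such that, for all $t$,*
$$\Pr[\text{a minimizer is returned after at most }t\text{ evaluations}]\le\Pr[4s+S_s\le t]+\eta.$$

**Proof.** Start with $G_0(x)=|x-\frac12|$, for which $T(G_0)\ge1$. Apply Lemma 5 successively $s$ times, with $n=5s+1$ and error $\eta/s$. This gives a random $G_s\in\mathcal F_{2s+2}\subseteq\mathcal F_k$. By induction on the number of applications,
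$$\Pr[T(G_s)\le t+1]\le\Pr[4s+S_s\le t]+\eta\qquad\text{for }t\le5s.$$
For larger $t$ the claim is trivial. □

We now combine Theorems 2 and 4.

**Corollary 1.** *Let $k\ge4$ and $s=\lfloor k/2\rfloor-1$.*

(a) *The optimal worst-case number of evaluations of a deterministic exact strategy on $\mathcal F_k$ lies between $5s$ and $2k+\lceil k/2\rceil+3$.*

(b) *The optimal worst-case expected number of evaluations of a randomized exact strategy on $\mathcal F_k$ lies between $\frac92s$ and $2k+4+\frac12\lceil k/2\rceil$.*

(c) *Let $\pi_k(t)$ be the supremum, over all strategies that use at most $t$ evaluations, of the worst-case probability of returning a minimizer on $\mathcal F_k$. Then*
$$\Pr\bigl[2k+4+S_{\lceil k/2\rceil}\le t\bigr]\le\pi_k(t)\le\Pr[4s+S_s\le t].$$

**Proof.** The guarantees follow from Theorem 2. For (c) we cut the method off after $t$ evaluations.

For the lower bound in (a), take $t=5s-1$ and $\eta<2^{-s}$ in Theorem 4. The right-hand side is then less than one, so some function requires at least $5s$ evaluations.

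For (b), let $N$ be the number of evaluations. Summing the bound on $\Pr[N>t]$ over $t=0,\dots,5s-1$ gives $\mathbb E[N]\ge\frac92s-5s\eta$. Now let $\eta\downarrow0$.

The upper bound in (c) also follows from Theorem 4 by letting $\eta\downarrow0$. □

By (c), accepting a fixed probability of error does not change the constant $\frac94$. As $k\to\infty$, the success probability $\pi_k(\lfloor\mu k\rfloor)$ tends to zero for $\mu<\frac94$ and to one for $\mu>\frac94$.

## 5 Conclusion

We have studied exact line searching for piecewise-linear convex functions with a known bound on the slopes. In the worst case, each piece costs 3 evaluations for the best deterministic improving strategy, $\frac52$ for the best deterministic strategy, and $\frac94$ in expectation for the best randomized one. Restricting a deterministic search to points that may improve on the best one thus costs 20 percent asymptotically. The paired secant method attains the two smaller constants, and it reaches any prescribed accuracy at two evaluations per halving.

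These are worst-case results in exact arithmetic. The functions in the lower bounds may have pieces of very different lengths, and we have not tested the method numerically. It would be useful to know the optimal counts when function values have limited precision. The constant for randomized improving strategies also remains open; by our results it lies between $\frac94$ and $3$.

## References

[1] E. den Boef and D. den Hertog. Efficient line searching for convex functions. CentER Discussion Paper 2004-52, Tilburg University, 2004.

[2] R. Cole and C. K. Yap. Shape from probing. *Journal of Algorithms*, 8:19–38, 1987.

[3] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23:619–635, 1976.

[4] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8:703–712, 1960.

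[5] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[6] J. Kiefer. Sequential minimax search for a maximum. *Proceedings of the American Mathematical Society*, 4:502–506, 1953.

[7] R. Mifflin and J.-J. Strodiot. A rapidly convergent five-point algorithm for univariate minimization. *Mathematical Programming*, 62:299–319, 1993.

[8] L. Orseau and M. Hutter. Line search for convex minimization. arXiv:2307.16560, 2023.

[9] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.

[10] C. Witzgall. Fibonacci search with arbitrary first evaluation. *The Fibonacci Quarterly*, 10:113–134, 146, 1972.
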